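# Unwinding KerGNNs: A Short Proof of Expressivity beyond 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel graph neural networks (KerGNNs) update each node from the random walk features of its neighborhood subgraph. Feng et al. (2022) showed that such a network is strictly more expressive than the Weisfeiler-Lehman (1-WL) test when its update, aggregation and readout are injective. Their proof combines a lemma on the kernel, an induction over pairs of nodes, a transfer from nodes to graphs, and a separate example. In this paper, we give a shorter proof by running the network backwards. Undoing one layer performs one round of 1-WL, and both conclusions of the theorem can be read from the resulting chain of substitutions. The proof works from the definitions alone and applies at every depth. We also show that the statement becomes false if the label-matching kernel is replaced by an inner-product kernel on unrestricted features.

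---

The expressivity of a graph neural network (GNN) is commonly measured by the pairs of graphs it can separate. Message passing networks separate no more pairs than the 1-WL test (Xu et al. 2019; Morris et al. 2019). For example, they confuse a hexagon with two triangles. Feng et al. (2022) overcome this limit by applying a random walk kernel to the subgraph around each node. Their main theorem says that injective networks of this kind separate every pair that 1-WL separates, and some pair that it does not.

The usual proof of such a statement runs the network and the test forwards, side by side. It maintains an invariant relating the two node colorings, and then converts that invariant into a statement about graphs.

In this paper, we start from the embedding of a single graph and **unwind the layers by substitution**. Write $\phi_l$ for the features at layer $l$, $W$ for one round of 1-WL, and $[\,\cdot\,]$ for the multiset over all nodes. The embedding yields

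$$[\phi_L]\mapsto[W\phi_{L-1}]\mapsto\cdots\mapsto[W^{L-1}\phi_1]\mapsto[W^L\phi_0].$$

The last term is the output of 1-WL, and the term before it separates the hexagon from the triangles. **Our contributions** are the following:

1. We prove both parts of Theorem 1 of Feng et al. (2022) from this one chain, without their lemmas or any other cited result. The proof shows that $L$ layers suffice for $L$ rounds of the test.
2. We identify the two properties of the kernel that the proof uses, and give a counterexample for inner-product kernels on unrestricted features.

## Related Work

### Expressivity

Xu et al. (2019) proved by induction that injective message passing matches 1-WL, and Feng et al. (2022) adapt that approach. The closest argument to ours that we know builds, by induction, a map from a finer coloring to the 1-WL coloring and then applies a node-to-graph lemma (see, e.g., Wollschläger et al. 2024, Lemmas A.5 and A.8).

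The view of a node feature as a code for its unfolded neighborhood appears in Scarselli et al. (2009) and D'Inverno et al. (2021). We combine that view with the familiar telescoping device of exchanging one step of a process at a time. The hexagon example is classical and is the one used by Feng et al. (2022). Sandfelder, Vijayan, and Hamilton (2021) and Liu, Yu, and Ji (2024) likewise exceed 1-WL by detecting edges between neighbors.

### Graph Kernels inside GNNs

Gärtner, Flach, and Wrobel (2003) introduced the kernel that counts walks with equal label sequences, and Kriege (2022) related its node-level variants to 1-WL. Nikolentzos and Vazirgiannis (2020) used a differentiable version based on inner products. Lee, Zhao, and Akoglu (2024) observed that this version compares only the endpoints of walks, and derived its explicit features.

## Background: Graph Kernels and the 1-WL Test

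Graphs are finite, simple and undirected, with arbitrary node attributes $a(v)$. We write $\mathcal N(v)$ for the neighbors of $v$, and $G_v$ for the subgraph induced by $\{v\}\cup\mathcal N(v)$. A labeling is any function $x$ on the nodes. Its histogram is the multiset $[x]=\{\!\{x(v):v\in\mathcal V(G)\}\!\}$.

**Definition 1** (Random walk feature map). *Fix $P\ge1$ and weights $\lambda_0,\dots,\lambda_P>0$. For a graph $F$ with labeling $x$, the vector $\Phi(F)$ has one coordinate for each label sequence $s=(s_0,\dots,s_p)$ with $0\le p\le P$:*

$$\Phi(F)_s=\sqrt{\lambda_p}\cdot\#\{\text{walks }(v_0,\dots,v_p)\text{ in }F:\ x(v_i)=s_i\text{ for all }i\}.$$

The inner product of two such vectors is the $P$-step form of the kernel of Gärtner, Flach, and Wrobel (2003). This is the definition that Feng et al. (2022) invoke for their expressivity analysis. We return to their inner-product formulas below.

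**Definition 2** (1-WL test). *One round sends a labeling $x$ to the labeling*

$$Wx(v)=\big(x(v),\{\!\{x(w):w\in\mathcal N(v)\}\!\}\big).$$

*The test separates two graphs within $L$ rounds if their histograms $[W^La]$ differ.*

Each color has the previous color as its first component, so a difference in an earlier round persists to round $L$. Implementations hash the colors injectively, which only renames them.

Written out, $[W^kx]$ is a nested expression of pairs and multisets. Its shape does not depend on $x$, and it has values $x(w)$ at the bottom, which we call its *innermost entries*. Replacing every innermost entry $x(w)$ by $y(w)$ therefore gives $[W^ky]$.

## Proposed Approach

In this section, we first state the theorem. We then compare our proof with the existing ones and discuss other forms of the kernel.

### Expressivity of Subgraph-based Aggregation

Let $\phi_0=a$, and let $\Phi_l(G_v)$ denote the feature map of $G_v$ under the labeling $\phi_l$.

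**Theorem 1** (Feng et al. 2022, with the depth made explicit). *Let $\mathcal A:\mathcal G\to\mathbb R^d$ be a GNN with $L\ge1$ layers such that:*

*a) layer $l$ computes $\phi_l(v)=u\big(\phi_{l-1}(v),f(\Phi_{l-1}(G_v))\big)$, where $u$ and $f$ are injective and may depend on $l$;*

*b) the readout $\mathcal A(G)$ is an injective function of $[\phi_L]$.*

*Then (i) any two graphs that 1-WL separates within $L$ rounds have different embeddings, and (ii) there are two graphs that 1-WL never separates and that have different embeddings.*

The proof is given in the Appendix. A pair that 1-WL declares non-isomorphic is separated in some round $t$, so (i) applies to every depth $L\ge t$. This gives the original statement for sufficiently many layers.

### Connections to Existing Proofs

The original proof argues by contradiction from the first round in which 1-WL succeeds. It shows by induction that nodes with equal features have equal colors, extracts a map from features to colors, and transfers that map to histograms. For strictness, it appeals to a suitable graph filter. The shorter standard pattern described in Related Work constructs the map directly, but still needs the node-level invariant and the transfer to graphs.

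We keep the elementary step common to these proofs, which is the inversion of one layer. Composing our substitutions gives the same map from features to colors. The saving lies in what remains to be proved after that step. Each substitution replaces $\phi_l$ by $W\phi_{l-1}$, so repeating it needs only the identity $W^k(Wx)=W^{k+1}x$. No hypothesis relating features to 1-WL colors is carried along, and the argument is about whole graphs from the start. The same chain also carries the hexagon example from the first layer to the output.

### Connections to Inner-product Kernels

Feng et al. (2022) also present two kernels that compare attributes by inner products: a recursive base kernel, and the matrix formula in their Equation 3. Up to the factor $\sqrt{\lambda_p}$, the length-$p$ blocks of their feature maps are, respectively,

$$\sum_{(v_0,\dots,v_p)}x(v_0)\otimes\cdots\otimes x(v_p)
\qquad\text{and}\qquad
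\sum_{(v_0,\dots,v_p)}x(v_0)\otimes x(v_p),\tag{1}$$

where both sums run over walks.

Our proof uses only two properties of $\Phi$:

- It determines the multiset of node labels.
- It separates a three-node path from a triangle under some constant labeling.

Both maps in (1) have the second property for every nonzero constant. Both have the first property when, for example, the features in each layer are one-hot, because the block $p=0$ then lists the label counts. The first property is exactly what Lemma 1 of Feng et al. (2022) asserts, so our proof covers these kernels whenever that lemma is valid. Some restriction on the features is unavoidable.

**Proposition 1.** *If $\Phi$ is replaced by either map in (1), conclusion (i) can fail. For every $P$, there are injective $u,f$ and two graphs with positive scalar attributes that 1-WL separates in one round, but whose embeddings agree at every depth.*

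The proof is given in the Appendix and is not needed for Theorem 1.

## Conclusion

We have proved the expressivity theorem for KerGNNs by unwinding the network from its output. Each layer removed becomes a round of 1-WL, and the last two stages give the two parts of the theorem. The result holds for the label-matching random walk kernel with arbitrary attributes, while the inner-product variants require a restriction on the features.

## Appendix: Proofs

### Proof of Theorem 1

From the value $\phi_l(v)$, inverting $u$ and $f$ gives $\phi_{l-1}(v)$ and $\Phi_{l-1}(G_v)$. Walks of length zero are nodes, so the latter gives the multiset of features on $\{v\}\cup\mathcal N(v)$. Deleting one copy of $\phi_{l-1}(v)$ leaves those on $\mathcal N(v)$. This rule turns $\phi_l(v)$ into $W\phi_{l-1}(v)$ without consulting the graph.

Invert the readout, and apply the rule to all innermost entries for $l=L,\dots,1$:

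$$\mathcal A(G)\mapsto[\phi_L]\mapsto[W\phi_{L-1}]\mapsto\cdots\mapsto[W^{L-1}\phi_1]\mapsto[W^L\phi_0].$$

Graphs with the same embedding therefore agree in every term. The last term is the 1-WL histogram, which proves (i).

For (ii), take a hexagon and two disjoint triangles, with every attribute equal to $1$. Both are 2-regular on six nodes, so 1-WL gives all their nodes the same color in each round. Each $G_v$ has four walks of length one in the hexagon and six in the triangles. By a), the two graphs share no value of $\phi_1$, so they disagree in the term $[W^{L-1}\phi_1]$. ∎

### Proof of Proposition 1

The multisets $X=\{\!\{1,4,4\}\!\}$ and $Y=\{\!\{2,2,5\}\!\}$ have the same size, sum and sum of squares (a small Prouhet–Tarry–Escott pair). Let $G$ consist of two disjoint stars with leaf attributes $X\uplus X$ and $Y\uplus Y$. Let $H$ consist of two disjoint stars, each with leaf attributes $X\uplus Y$. Give all four centers the attribute $3$. The graphs have the same histogram $[a]$. Only $H$ has a node adjacent to both a $1$ and a $2$, so 1-WL separates them in one round.

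A walk in a star alternates between the center and freely chosen leaves. Hence both sums in (1) depend on the leaves only through their number, sum and sum of squares, and all four centers have the same $\Phi_0(G_v)$. The subgraph of a leaf with attribute $x$ is an edge labeled $x,3$. Across both graphs, the pair $(a(v),\Phi_0(G_v))$ thus takes exactly five values, one for each attribute $1,\dots,5$.

Let $f$ be the identity. Let $u$ send these five pairs to their first components, and map the rest of $\mathbb R\times\mathbb R^{P+1}$ injectively into the interval $(6,7)$, which has the same cardinality. Then $u$ is injective, and $\phi_l=a$ on both graphs for every $l$. Every readout therefore gives $\mathcal A(G)=\mathcal A(H)$. ∎
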